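# Optimistic Planning with the Posterior Mean Can Fail in Continuous-Time RL

Claude

*Autonomous unpublished manuscript*

## Abstract

COMBRL (Iten et al., 2025) explores an unknown ordinary differential equation by maximizing reward plus epistemic uncertainty along the trajectories of a learned model. Its guarantees require a uniformly Lipschitz model, whereas its authors recommend the posterior mean in practice. We determine how far the regret guarantee extends to the mean.

We construct one instance with the RBF kernel, one state, ten inputs, a purpose-built class of Lipschitz policies, and polylogarithmic model complexity. On it, for every choice of positive exploration weights, the mean planner almost surely satisfies $\limsup R_N/N=1$, the largest possible value. This holds with a fixed number of measurements per episode and with $n$ measurements in episode $n$. With a fixed number, unsupervised exploration also fails to reduce uncertainty at any polynomial rate.

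In general, the mean costs at most a factor $\exp(O(\sqrt{\Gamma_N}))$, where $\Gamma_N$ is the information gain of the reachable set. A second example, with input dimension $O(\log^2N)$, has linear regret at $\Gamma_N=O(\log^2N)$. The exponent is therefore optimal up to a constant.

## 1 Introduction

Model-based reinforcement learning (RL) agents often explore by adding the uncertainty of their model to the reward. Iten et al. (2025) analyse this strategy for ordinary differential equations (ODEs). Their algorithm, COMBRL, has regret $O(\sqrt{\mathcal I_N^3N})$, where $\mathcal I_N$ is the model complexity. Without a reward, it reduces the uncertainty along every trajectory to $O(\sqrt{\mathcal I_N^3/N})$.

Both bounds require a planning model whose Lipschitz constant does not grow. For Gaussian processes (GPs), Iten et al. obtain one by projecting the posterior mean onto a ball of the reproducing kernel Hilbert space (RKHS). They remark that the unprojected mean works well in practice, although their analysis does not cover it.

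One might expect the projection to be a proof device. In discrete time with Gaussian process noise, the same regret bound holds for the mean (Sukhija et al., 2025). Moreover, the mean is smooth and sits at the centre of the confidence set.

We show that the projection cannot simply be dropped. The uncertainty bonus can make an agent stop measuring selectively, so that many small estimation errors acquire coordinated signs. These errors add up to a large spurious derivative. The learned ODE becomes unstable, and its trajectories run into uncertain regions that the real system never visits. The agent pursues this bonus and stops collecting the data that would correct the error.

**Contributions**

- We give a fixed RBF instance on which both guarantees hold for COMBRL and fail almost surely, along a subsequence of episodes, for the mean planner. No static, annealed or auto-tuned positive weight repairs this.
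- We prove matching upper and lower bounds on the exponent $\sqrt{\Gamma_N}$ in the price of using the mean. Over instances of arbitrary input dimension, the mean planner first loses sublinear regret at $\Gamma_N\asymp\log^2N$.

## 2 Problem setting

The system $\dot x=f^*(x,\pi(x))$ evolves on $\mathcal X=\mathbb R^{d_x}$ from a fixed initial state over the horizon $[0,T]$. Write $z=(x,u)$. In episode $n$ the agent deploys $\pi_n\in\Pi$ and takes a prescribed number $m_n\ge1$ of measurements. Each measurement is a pair $(z_i,y_i)$, where $y_i$ is $f^*(z_i)$ plus independent standard Gaussian noise.

The agent fits a zero-mean GP with kernel $k$ and unit noise variance. After $n$ episodes its mean is $\mu_n$ and its standard deviation is $\sigma_n$. If $z(\cdot)$ is the trajectory of $\pi$ under dynamics $f$, define
$$J(\pi,f)=\int_0^Tr(z(t))\,dt,\qquad \Sigma_n(\pi,f)=\int_0^T\|\sigma_n(z(t))\|\,dt .$$

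### 2.1 Related work

Treven et al. (2023), Zhao et al. (2025) and Iten et al. (2025) prove continuous-time guarantees for planners restricted to uniformly Lipschitz models. In discrete time, Curi et al. (2020) obtain a bound containing the confidence width raised to the power of the horizon. Our upper bound is the continuous-time form of their argument. Our main contribution is the lower bounds.

The statistical idea behind them, that adaptive sampling can combine many small biases into one large error, is due to Lai and Wei (1982), Khamaru et al. (2021) and Lattimore (2023). Those works design the sampling rule. Here the rule is COMBRL's own, and we must show that it both creates the error and preserves it. Appendix A discusses further work.

### 2.2 Performance measures

The regret and the remaining uncertainty are
$$R_N=\sum_{n=1}^N\Big(\max_{\pi\in\Pi}J(\pi,f^*)-J(\pi_n,f^*)\Big),\qquad U_N=\max_{\pi\in\Pi}\Sigma_N(\pi,f^*).$$
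The model complexity is
$$\mathcal I_N=\max_{\pi_1,\dots,\pi_N}\sum_{n=1}^N\int_0^T\|\sigma_{n-1}(z_n(t))\|^2dt,$$
with $z_n$ the true trajectory of $\pi_n$. The information gain $\Gamma_N$ is the supremum of $\frac12\log\det(\mathrm{Id}+\mathbf K)$ over kernel matrices $\mathbf K$ of $m_1+\dots+m_N$ points on true trajectories.

### 2.3 Assumptions

**Assumption 1 (Lipschitz continuity).** The dynamics, reward and policies are Lipschitz with constants $L_f$, $L_r$ and $L_\pi$. The feature map $z\mapsto k_z=k(z,\cdot)$ is Lipschitz, so all $\sigma_n$ share a Lipschitz constant $L_\sigma$. Maxima over $\Pi$ are attained.

**Assumption 2 (RKHS dynamics).** Each coordinate of $f^*$ has RKHS norm at most $B$.

Under Assumption 2 the GP is well calibrated (Abbasi-Yadkori, 2012). With probability at least $1-\delta$, for all $n$ and $z$, coordinatewise,
$$|\mu_n(z)-f^*(z)|\le\beta_n\sigma_n(z),\qquad\beta_n=B+\sqrt{2\Gamma_n+2\log(d_x/\delta)}.\tag{1}$$

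## 3 COMBRL with the posterior mean

### 3.1 Planning objective

COMBRL selects an $L_f$-Lipschitz model $f_n$ in the confidence band and plays
$$\pi_n\in\arg\max_{\pi\in\Pi}\;J(\pi,f_n)+\lambda_n\Sigma_{n-1}(\pi,f_n).$$
The *mean planner* uses $f_n=\mu_{n-1}$ instead. The value $\lambda_n=\infty$ is the unsupervised setting, in which only the second term is maximized.

A *weight rule* is any way of choosing $\lambda_n\in(0,\infty]$, and of breaking ties, from past data.

### 3.2 The hard instances

Take $T=1$, $d_x=1$, $x(0)=0$, $f^*=0$ and $k(z,z')=e^{-\|z-z'\|^2/2}$. An input is $u=(q,b,v)$, with $q$ in the unit ball of $\mathbb R^d$ and $b,v\in[0,1]$. We call the last coordinate of $q$ its $w$-coordinate, with unit vector $\mathbf e$. The reward is
$$r(x,u)=b\,(4\min\{|x|,1\}-1).$$

An instance is specified by a subset $Q$ of the unit ball and signs $s_q\in\{\pm1\}$ for $q\in Q\setminus\{0\}$. The set $Q$ contains $0$ and has no other accumulation point. Write $t^-=\max\{-t,0\}$, and let $L$ be a large absolute constant. The class $\Pi$ contains two kinds of policy.

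- **Probes:** $\pi_{q,s}(x)=(q,\,0,\,\min\{1,L(sx)^-\})$. Here $s=s_q$ if $q\neq0$, and both signs are allowed if $q=0$.
- **Decoys:** $\pi_\rho(x)=(\mathrm{clip}_\rho(x)\,\mathbf e,\,1,\,0)$ for $\rho\in[0,1]$, where $\mathrm{clip}_\rho$ truncates to $[-\rho,\rho]$.

The policy parameters form a compact set, and both assumptions hold with absolute constants. The true state stays at $0$, so measurement times do not matter. Probes have return $0$ and decoys have return $-1$. Thus $R_N$ is the number of decoy episodes.

A probe collects a much larger imagined bonus when its estimated drift has sign $-s$ than when it has sign $s$. The agent therefore keeps measuring until errors of the first sign are small, and it tolerates errors of the second sign. We choose $Q$ and the signs so that these errors produce a large derivative of $\mu_n$ in $w$. A decoy feeds $x$ back into $w$ and so appears unstable. In reality every decoy stays at $w=0$ and never measures this derivative.

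### 3.3 Theoretical results

**Theorem 1 (Failure with the RBF kernel).** *There is one instance of Section 3.2, with ten inputs, that has the following properties. Let $m_n\equiv m$ for any fixed $m$, or let $m_n=n$. Then $\mathcal I_N$ and $\Gamma_N$ are $O(\log^{11}N)$. Nevertheless, for every weight rule, the mean planner satisfies*
$$\limsup_{N\to\infty}R_N/N=1\quad\text{almost surely.}$$
*If $m_n\equiv m$, then also, almost surely, $\limsup_N N^aU_N=\infty$ for every $a>0$.*

On the same instance, COMBRL with a Lipschitz model achieves $R_N\le\sqrt N\,\mathrm{polylog}(N)$ with high probability. In the unsupervised setting it achieves $U_N\le\mathrm{polylog}(N)/\sqrt N$. The failure is therefore caused by planning with the mean.

The next result says what survives.

**Theorem 2 (Upper bound for the mean).** *Let Assumptions 1 and 2 hold and put $C=(1+L_\pi)Te^{L_f(1+L_\pi)T}$. With probability at least $1-\delta$, for all $N$, the mean planner with $\lambda_n=CL_r\beta_{n-1}$ satisfies*
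$$R_N\le2CL_r\beta_N\,e^{CL_\sigma\beta_N}\sqrt{TN\mathcal I_N}.$$
*With $\lambda_n=\infty$ and the same probability, it satisfies $U_N\le e^{2CL_\sigma\beta_N}\sqrt{T\mathcal I_N/N}$.*

In particular, if $\Gamma_N=o(\log^2N)$ and $\mathcal I_N=N^{o(1)}$, then $R_N\le N^{1/2+o(1)}$. The condition on $\Gamma_N$ cannot be relaxed.

**Theorem 3 (The threshold is sharp).** *There is an absolute constant $C'$ such that, for every sufficiently large $N$, some instance of Section 3.2 with $m_n\equiv1$ has the following properties. Its input dimension, $\Gamma_N$ and $\mathcal I_N$ are at most $C'\log^2N$. For every weight rule, the mean planner has $R_N\ge0.9N$ with probability at least $0.9$.*

The constants of Assumptions 1 and 2 do not depend on $N$ in Theorem 3. Hence the factor $e^{CL_\sigma\beta_N}$ in the regret bound cannot be replaced by $e^{o(\beta_N)}$. This remains true under any tuning of the weights and with any additional polynomial factor in $\mathcal I_N$.

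All proofs are in Appendix B.

## 4 Conclusion

In the worst case, COMBRL's regret guarantee extends to the posterior mean only while the information gain stays below order $\log^2N$. The RBF kernel in a fixed dimension already admits a counterexample to both guarantees.

Our examples use restricted policy classes, and their constants, including $L$, are very large. They limit what can be proved under the standard assumptions and make no prediction about benchmark performance. We do not settle the case where $\Pi$ contains all Lipschitz policies, or the exact threshold for the unsupervised bound.

## Appendix A. Additional related work

**Adaptively collected data.** Nie et al. (2018) and Shin et al. (2019) study the bias of sample means under bandit algorithms. Our probes use this optional-stopping effect. Lin et al. (2023) quantify how adaptivity inflates the error in one coordinate of a linear model. Hu and Simchi-Levi (2026) prove a lower bound on sequential confidence widths for a kernel with polynomial information gain. These are results about estimation. In our examples the confidence bands remain valid, and the uncertainty along true trajectories has small sum.

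**Model exploitation.** It is a familiar concern that planners exploit errors of learned models (Janner et al., 2019). Theorem 1 gives a provable case for an exact GP with the correct noise model.

## Appendix B. Theory

### B.1 Proof of Theorem 2

Assume (1). Fix an episode $n$ and a policy $\pi$, and drop the index $n-1$. Let $z$ be the true trajectory and $z'$ the trajectory under $\mu$. Put $S(t)=\int_0^t\|\sigma(z')\|$. Then
$$\|\dot x'-\dot x\|\le\|\mu(z')-f^*(z')\|+\|f^*(z')-f^*(z)\|\le\beta\|\sigma(z')\|+L_f(1+L_\pi)\|x'-x\|.$$
Grönwall's inequality gives $\|z'(t)-z(t)\|\le(C/T)\beta S(t)$. Consequently
$$|J(\pi,f^*)-J(\pi,\mu)|\le CL_r\beta\,\Sigma(\pi,\mu),\qquad\Sigma(\pi,f^*)\le(1+CL_\sigma\beta)\Sigma(\pi,\mu).\tag{2}$$
Also $\dot S\le\|\sigma(z)\|+(C/T)L_\sigma\beta S$. A second application of Grönwall's inequality gives
$$\Sigma(\pi,\mu)\le e^{CL_\sigma\beta}\,\Sigma(\pi,f^*).\tag{3}$$

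With $\lambda_n=CL_r\beta$, the first part of (2) and the choice of $\pi_n$ yield
$$\max_\pi J(\pi,f^*)\le J(\pi_n,\mu)+\lambda_n\Sigma(\pi_n,\mu)\le J(\pi_n,f^*)+2\lambda_n\Sigma(\pi_n,\mu).$$
With $\lambda_n=\infty$, (2) and (3) yield $U_N\le U_{n-1}\le e^{2CL_\sigma\beta}\Sigma(\pi_n,f^*)$. Both claims follow by summing over $n$ and using (3) and the Cauchy–Schwarz bound $\sum_n\Sigma_{n-1}(\pi_n,f^*)\le\sqrt{TN\mathcal I_N}$. ∎

For an $L_f$-Lipschitz model in the confidence band, the same calculation holds with $2\beta$ in place of $\beta$. One may then also evaluate the model error at $z$ rather than $z'$. This replaces the exponential in (3) by $1+2CL_\sigma\beta$, which is the argument of Iten et al. and gives the comparison stated after Theorem 1.

### B.2 Analysis of the Gaussian process

From now on we use the instances of Section 3.2. Norms and inner products of functions are those of the RKHS. We identify $q\in\mathbb R^d$ with the point $(x,q,b,v)=(0,q,0,0)$. A probe is measured at its point $q$. Every decoy is measured at $z_\circ=(0,0,1,0)$.

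We have $\|k_z-k_{z'}\|\le\|z-z'\|$. With $V=\mathrm{Id}+\sum_ik_{z_i}\otimes k_{z_i}$, the posterior covariance is $\mathrm{cov}(z,z')=\langle k_z,V^{-1}k_{z'}\rangle$. Thus
$$\sigma(z)=\sup\Big\{f(z):\|f\|^2+\sum_if(z_i)^2\le1\Big\}.\tag{4}$$
The mean minimizes $\|f\|^2+\sum_i(y_i-f(z_i))^2$, so
$$\mu=\sum_i\alpha_ik_{z_i},\qquad\alpha_i=y_i-\mu(z_i),\qquad\sum_i\alpha_i^2\le\sum_iy_i^2.\tag{5}$$
A batch of $m$ measurements at $z$ with average $\bar y$ changes $\mu$ by
$$\frac{\bar y-\mu(z)}{\sigma^2(z)+1/m}\,V^{-1}k_z.\tag{6}$$
Since $\|V^{-1}k_z\|\le\sigma(z)$, this change has norm at most $\frac12\sqrt m\,|\bar y-\mu(z)|$.

If $z_n$ is the point measured in episode $n$, the determinant identity gives
$$\sum_{n\le N}\log\big(1+m_n\sigma_{n-1}^2(z_n)\big)\le2\Gamma_N.\tag{7}$$
As $\sigma\le1$, this implies $\mathcal I_N\le3\Gamma_N$.

Let $\mathcal H^\flat$ be the closed span of $\{k_q:q\in\mathbb R^d\}$, and let $\mu^\flat$ be the projection of $\mu$ onto it. The function $\psi=k_{z_\circ}-e^{-1/2}k_0$ vanishes at every $q$, so it is orthogonal to $\mathcal H^\flat$. It satisfies $\|\psi\|^2=\psi(z_\circ)=\kappa:=1-e^{-1}$. By (5), $\mu-\mu^\flat$ is a multiple of $\psi$.

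The function $\ell(z)=we^{-\|z\|^2/2}$ is a unit vector of $\mathcal H^\flat$, and $\langle\ell,f\rangle=\partial_wf(0)$.

**Lemma 4 (Bonus of a probe).** *Let $g=\mu(q)$ and $\Sigma=\Sigma(\pi_{q,s},\mu)$. Then*
$$\sigma(q)\le\Sigma\le\sigma(q)+|g|+L(sg)^-.$$
*If $\Sigma\le1/10$, then $\max\{|g|,L(sg)^-\}\le5\Sigma$.*

*Proof.* All data have $x=v=0$. Put $\varrho^2=x^2+v^2$ along the imagined trajectory. Then
$$\dot x=g\,e^{-\varrho^2/2},\qquad\sigma^2(z)=1-e^{-\varrho^2}(1-\sigma^2(q)).$$
Hence $\max\{\sigma^2(q),1-e^{-\varrho^2}\}\le\sigma^2(z)\le\sigma^2(q)+\varrho^2$. Moreover, $\varrho$ is nondecreasing and at most $|g|+L(sg)^-$. This proves the first claim.

Integrating over $[1/2,1]$ gives $1-e^{-\varrho(1/2)^2}\le4\Sigma^2$. If $\Sigma\le1/10$, it follows that $\varrho(1/2)\le2.05\Sigma$ and that $|\dot x|\ge0.97|g|$ on $[0,1/2]$. In particular $v(1/2)<1$. So $\varrho(1/2)\ge0.485\max\{|g|,L(sg)^-\}$, which proves the second claim. ∎

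### B.3 A sufficient condition for failure

For a standard Brownian motion $W$, let
$$c_0=\mathbb P\big(\tfrac1{100}\le W(t)/t\le\tfrac1{50}\text{ for all }t\in[\tfrac1{30},2\cdot10^4]\big).$$
This is positive because Wiener measure has full support. Fix the absolute constants
$$L=2\cdot10^4/c_0,\qquad\varepsilon^2=10^{-6}/L,\qquad c_1=c_0/1000,\qquad C_0=200/c_1.$$

Consider a sequence of configurations. Each consists of an instance, a weight rule, a horizon $N$, batch sizes $m_n$, a number $\tau>0$, and finite sets $A\subset P\subset Q$ with $0\in P\setminus A$. Asymptotic notation refers to this sequence. Define
$$M=\sum_{n\le N}m_n,\quad G=(k(p,p'))_{p,p'\in P},\quad\omega=G^{-1}(\ell(p))_{p\in P},\quad\Lambda=\tau\sum_{p\in A}|\omega_p|.$$
The projection of $\ell$ onto the span of $\{k_p\}_{p\in P}$ is $\sum_p\omega_pk_p$, so $\omega^\top G\omega\le1$.

**Proposition 5.** *Suppose that:*

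- **(C1)** *$\tau\to0$, $M\ge\tau^{-2}$, $\max_{n\le N}m_n\le\tau^{-3/2}$, and $\Gamma_N+\log M=\tau^{-o(1)}$.*
- **(C2)** *Every point of $Q\setminus P$ has norm at most $M^{-3}$.*
- **(C3)** *Every row of $G^{-1}$ has $\ell_1$-norm at most $\varepsilon^2/\tau^2$.*
- **(C4)** *$s_p\omega_p\ge0$ on $A$, $\Lambda\ge C_0\log M$, $|P\setminus A|=o(\Lambda^2)$, and $|P|=o(\Lambda^4)$.*

*Let $Z$ be the number of measurements that the mean planner takes in probe episodes up to $N$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E)\to1$ such that, for all sufficiently late configurations,*
$$\mathbb E[Z\mathbf 1_{\mathcal E}]\le7200L^2\,\Gamma_N/\tau^2,\qquad\text{and }U_N\ge\tau/150\text{ on }\mathcal E.$$

*Proof.* Call the points of $P$ *sites*, and assign all points of $Q\setminus P$ to site $0$. At any given time, let $n_p$ and $\bar y_p$ be the number and the average of the measurements at site $p$. Define $n_\circ$ and $\bar y_\circ$ in the same way for $z_\circ$. By (C3), the spectral norm of $G^{-1}$ is at most $\tau^{-2}$, so $\tau\|\omega\|_2\le1$.

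We may draw an infinite noise sequence for each site in advance and reveal it in order. Call $p\in A$ *lucky* if $s_p$ times the average of its first $t$ entries lies in $[\tau/100,\tau/50]$ for every integer $t\in[\tau^{-2}/30,\;2\cdot10^4\tau^{-2}]$. These events are independent. By Brownian scaling, each has probability at least $c_0$.

**Step 0: the good event.** Put $\beta^2=2\Gamma_N+2\log(1/\tau)$ and $Y=2\sqrt{\log M}$. Both are $\tau^{-o(1)}$, and $Y=o(\Lambda)$. Let $\mathcal E$ be the event that the following hold up to episode $N$.

- (E1) Always $\|\mu\|^2+\sum_i\mu(z_i)^2\le\beta^2$. By (4), this gives $|\mu|\le\beta\sigma$.
- (E2) $\sum_iy_i^2\le4M$. By (5), this gives $\sum_i|\alpha_i|\le2M$.
- (E3) The average of batch $n$ has absolute value at most $Y/\sqrt{m_n}$.
- (E4) $\tau\sum_{p\text{ lucky}}|\omega_p|\ge c_0\Lambda/2$.
- (E5) If episode $n$ uses a decoy or site $0$, then $|\mu_n(z_\circ)|\ge M^{-5}$.

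The self-normalized inequality of Abbasi-Yadkori (2012) states that, with probability at least $1-\tau$, at all times,
$$\Big\|V^{-1/2}\sum_iy_ik_{z_i}\Big\|^2\le\log\det(\mathrm{Id}+\mathbf K)+2\log(1/\tau).$$
It applies because the $y_i$ are pure noise. Its left side is $\langle\mu,V\mu\rangle$, so it gives (E1).

Events (E2) and (E3) have probability tending to one by Gaussian tail bounds. So does (E4), by Chebyshev's inequality: the sum has mean at least $c_0\Lambda$ and variance at most $1$.

For (E5), note that $\sigma^2\ge1/(1+M)$ everywhere. Also $V\psi=\psi+\kappa n_\circ k_{z_\circ}$. Taking the inner product with $V^{-1}k_0$ and using $\psi(0)=0$ gives
$$\mathrm{cov}(z_\circ,0)=\frac{e^{-1/2}\sigma^2(0)}{1+\kappa n_\circ}.$$
Hence $\mathrm{cov}(z_\circ,z)\ge e^{-1/2}(1+M)^{-2}-M^{-3}$ whenever $z=z_\circ$ or $z$ belongs to site $0$. In such an episode, (6) shows that $\mu_n(z_\circ)$ is conditionally Gaussian with standard deviation at least $\mathrm{cov}(z_\circ,z)/(2\sqrt M)\ge M^{-3}$. So (E5) fails with probability at most $NM^{-2}\to0$.

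Steps 1–7 are deterministic on $\mathcal E$.

**Step 1: the sites behave almost independently.** We claim that, at all times, for every site $p$ and every point $q$ of that site,
$$\sigma(p)^{-2}\le n_p+2\varepsilon^2\tau^{-2},\qquad\sigma(q)\le n_p^{-1/2}+o(\tau),\qquad|\mu(q)-\mu(p)|=o(\tau),\tag{8}$$
$$n_p|\bar y_p-\mu(p)|\le\varepsilon^2\tau^{-2}\max_P|\mu|+2\beta.\tag{9}$$

Let $\varphi_p=\sum_{p'}(G^{-1})_{pp'}k_{p'}$. It equals $1$ at $p$, vanishes on the rest of $P$, and has squared norm at most $\varepsilon^2\tau^{-2}$. Subtract a multiple of $\psi$ to obtain $f_p$ with $f_p(z_\circ)=0$. Since $\varphi_p(z_\circ)=e^{-1/2}\varphi_p(0)$, the subtracted term has squared norm at most $e^{-1}/\kappa<1$.

By (C1) and (C2), at each measured point $f_p$ is within $M^{-5/2}$ of the indicator of site $p$. Testing (4) with $f_p$ gives the first bound in (8).

Any $f$ admissible in (4) has absolute value at most $n_p^{-1/2}$ at some measured point of site $p$, and it is $1$-Lipschitz. This gives the second bound. The third follows from $\|\mu\|\le\beta$.

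For (9), use $\langle\mu,f_p\rangle=\sum_i\alpha_if_p(z_i)$. By (C3) and (E1), the left side has absolute value at most $\varepsilon^2\tau^{-2}\max_P|\mu|+\beta$. By (E1) and (E2), the right side is $n_p(\bar y_p-\mu(p))+o(1)$.

**Step 2: the bonus of a played probe.** Let $\bar\Sigma_n$ be the largest bonus $\Sigma_n(\pi,\mu_n)$ of any probe. Probes have imagined reward zero and $\lambda_{n+1}>0$. So a probe played in episode $n+1$ attains $\bar\Sigma_n$.

Suppose it has sign $s$ and belongs to a site with $n_p\ge\tau^{-2}/4$. Then
$$\bar\Sigma_n\le2\big(n_p^{-1/2}+|\bar y_p|+L(s\bar y_p)^-\big)+o(\tau).\tag{10}$$
Indeed, Lemma 4, (E1) and (8) give $\bar\Sigma_n=O(\beta\tau)=o(1)$. The second part of Lemma 4 then gives $\max_P|\mu|\le5\bar\Sigma_n$. By (8) and (9), the mean at the played point is within $20\varepsilon^2\bar\Sigma_n+o(\tau)$ of $\bar y_p$. Substitute this into Lemma 4 and use $20(1+L)\varepsilon^2\le1/2$.

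**Step 3: a stopping time.** Let $D_n=n_0^{-1/2}+L|\bar y_0|$ after $n$ episodes, with $D_n=\infty$ if $n_0=0$. Let $\theta$ be the first $n\le N$ with $D_n\le\tau$, and put $\theta=\infty$ if there is none. Then
$$\bar\Sigma_n>\tau/10\qquad\text{for all }n<\theta,\ n\le N.\tag{11}$$

Suppose instead that $\bar\Sigma_n\le\tau/10$. By Lemma 4 and (8), $n_0^{-1/2}\le\tau/9$ and $\max_P|\mu|\le\tau/2$. Both signs are available at $0$, so Lemma 4 also gives $L|\mu(0)|\le\tau/2$. Now (9) gives
$$D_n\le\tau/9+\tau/2+L\varepsilon^2\tau+o(\tau)<\tau,$$
a contradiction.

**Step 4: lucky sites are left alone.** Suppose a lucky site with $10^4\tau^{-2}\le n_p\le2\cdot10^4\tau^{-2}$ is played in an episode $n+1\le\min\{\theta,N\}$. Then (10) gives $\bar\Sigma_n\le0.06\tau+o(\tau)$, contradicting (11). By (C1), no batch can jump across this interval of counts. Therefore
$$n_p\le2\cdot10^4\tau^{-2}\quad\text{for every lucky }p,\text{ up to episode }\min\{\theta,N\}.\tag{12}$$

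In Steps 5–7, assume $\theta\le N$.

**Step 5: the mean acquires a large derivative.** Episode $\theta$ changes $D$, so it uses site $0$. Afterwards $n_0\ge\tau^{-2}$. The last batch has at most $\tau^{-3/2}$ entries, and by (E3) their sum is at most $\tau^{-3/4}Y$ in absolute value. Removing this batch shows that $D_{\theta-1}\le\tau+o(\tau)$. By (10),
$$\bar\Sigma_{\theta-1}\le5\tau.$$

At time $\theta-1$, Lemma 4, (8) and (9) therefore give, for all $p\in P$,
$$n_p\ge\tau^{-2}/30,\qquad|\mu(p)|\le25\tau,\qquad|\mu(p)-\bar y_p|\le750\varepsilon^2\tau+o(\tau).$$
Lemma 4 also gives $s_p\mu(p)\ge-25\tau/L$ on $A$. For lucky $p$, (12) and the definition of luck give $s_p\mu(p)\ge\tau/200$. Using (E4) and (C4),
$$\sum_{p\in P}\omega_p\mu(p)\ge\frac{c_0\Lambda}{400}-\frac{25\Lambda}{L}-25\sqrt{|P\setminus A|}=\frac{c_0\Lambda}{800}-o(\Lambda).$$

By (5), (E2) and (C2), $\mu^\flat$ is within distance $1$ of the span of $\{k_p\}_{p\in P}$. Its projection onto that span has inner product $\sum_p\omega_p\mu(p)$ with $\ell$. The squared norm of this projection is $\sum_{p,p'}\mu(p)(G^{-1})_{pp'}\mu(p')\le625|P|$. Thus
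$$\langle\ell,\mu^\flat_{\theta-1}\rangle\ge c_0\Lambda/800-o(\Lambda),\qquad\|\mu^\flat_{\theta-1}\|\le25\sqrt{|P|}+1.\tag{13}$$

**Step 6: decoy data do not correct the derivative.** By (6) and (E3), episode $\theta$ changes the mean by at most $Y$ in norm. Also $|\mu_\theta(0)|\le5\beta\tau\le1$.

Suppose that episodes $\theta+1,\dots,n$ all use decoys. In the least-squares problem, first minimize over the coefficient of $\psi$. This shows that $\mu^\flat$ minimizes, over $f\in\mathcal H^\flat$,
$$\|f\|^2+\sum_{\text{probe data}}(y_i-f(z_i))^2+\vartheta\,\big(e^{1/2}\bar y_\circ-f(0)\big)^2,\qquad\vartheta=\frac{e^{-1}n_\circ}{1+\kappa n_\circ}\in[0,1].$$
Here $|\bar y_\circ|\le Y$ by (E3), with $\bar y_\circ=0$ if $n_\circ=0$.

The first two terms are the same at times $\theta$ and $n$. Let $V^\flat\succeq\mathrm{Id}$ be the operator of their quadratic part, and use primes for time $n$. Subtracting the normal equations gives
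$$(V^\flat+\vartheta'k_0\otimes k_0)(\mu_n^\flat-\mu_\theta^\flat)=\big[\vartheta'(e^{1/2}\bar y'_\circ-\mu_\theta(0))-\vartheta(e^{1/2}\bar y_\circ-\mu_\theta(0))\big]k_0.$$
Hence $\|\mu_n^\flat-\mu_\theta^\flat\|\le4Y+1=o(\Lambda)$. With (13) and (C4), we obtain
$$\langle\ell,\mu_n^\flat\rangle\ge c_1\Lambda,\qquad\|\mu_n^\flat\|\le B_*:=25\sqrt{|P|}+\Lambda=o(\Lambda^2).\tag{14}$$

**Step 7: the agent keeps playing decoys.** Let $\theta\le n<N$ be as in Step 6. We show that episode $n+1$ also uses a decoy.

Put $H(w)=e^{w^2/2}\mu_n^\flat(w\mathbf e)$. For $|w|\le1$,
$$\|e^{w^2/2}k_{w\mathbf e}-k_0-w\ell\|^2=e^{w^2}-1-w^2\le w^4.$$
Take $\rho=c_1\Lambda/(2B_*)\le1$. By (14), $(H(w)-H(0))/w\ge c_1\Lambda/2$ whenever $0<|w|\le\rho$.

The imagined trajectory of $\pi_\rho$ solves
$$\dot x=e^{-(x^2+w^2)/2}\big[\mu_n(z_\circ)+e^{-1/2}(H(w)-H(0))\big],\qquad w=\mathrm{clip}_\rho(x).$$
By (E5), $|\mu_n(z_\circ)|\ge M^{-5}$. So $x$ keeps the sign of $\mu_n(z_\circ)$ and $|x|$ increases. While $|x|\le1$,
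$$\tfrac{d}{dt}|x|\ge\tfrac1{10}\big(M^{-5}+c_1\Lambda\min\{|x|,\rho\}\big).$$
Thus $|x|$ reaches $1$ by time
$$\frac{10\log(1+c_1\Lambda M^5)}{c_1\Lambda}+\frac{20B_*}{(c_1\Lambda)^2}\le\frac14+o(1).$$

It follows that $|x|\ge1$ on $[1/2,1]$, so the imagined return is at least $1$. All data have $x=0$, which gives $\sigma_n^2(z)\ge1-e^{-x^2}$. The imagined bonus is therefore at least $1/3$.

Every probe has imagined return $0$. Its bonus is $o(1)$, by Lemma 4, (E1) and $\sigma_n(q)\le\sigma_{\theta-1}(q)\le5\tau$. So $\pi_\rho$ beats every probe for every weight. By induction, all episodes $\theta+1,\dots,N$ use decoys.

**Step 8: conclusion.** On $\mathcal E$, no probe is played after episode $\min\{\theta,N\}$ and up to $N$. A lucky site exists by (E4). By (12) and (8), it has $\sigma_N(p)\ge\tau/150$. This proves the bound on $U_N$.

To bound $Z$, let $\bar y^{(n)}$ be the average of batch $n$. Put $g_n=\mu_{n-1}(z_n)$ and $\varsigma_n=\sigma_{n-1}(z_n)$. Completing the square one batch at a time gives
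$$\sum_{n\le N}\frac{(\bar y^{(n)}-g_n)^2}{\varsigma_n^2+1/m_n}=\min_f\Big\{\|f\|^2+\sum_{n\le N}m_n(\bar y^{(n)}-f(z_n))^2\Big\}\le\sum_{n\le N}m_n(\bar y^{(n)})^2.$$
Given the past, $\bar y^{(n)}$ is $\mathcal N(0,1/m_n)$. Taking expectations and using (7),
$$\mathbb E\sum_n\frac{m_ng_n^2}{1+m_n\varsigma_n^2}\le\mathbb E\sum_n\frac{m_n\varsigma_n^2}{1+m_n\varsigma_n^2}\le2\Gamma_N.$$

On $\mathcal E$, every probe episode satisfies $\varsigma_n^2+g_n^2\ge\tau^2/(900L^2)$, by (11) and Lemma 4. Since $m_n\tau^2\le1$, such an episode has
$$\frac{m_n(\varsigma_n^2+g_n^2)}{1+m_n\varsigma_n^2}\ge\tfrac12\min\{1,m_n(\varsigma_n^2+g_n^2)\}\ge\frac{m_n\tau^2}{1800L^2}.$$
Summing over probe episodes and taking expectations completes the proof. ∎

### B.4 Proof of Theorem 1

Write $q=(a,c,w)\in\mathbb C^3\times\mathbb R\times\mathbb R=\mathbb R^8$. With $b$ and $v$, this gives ten inputs. We construct $Q=\{0\}\cup A_1\cup A_2\cup\cdots$ inductively and put $P_j=\{0\}\cup A_1\cup\dots\cup A_j$. All points of $A_j$ will have $c=h_j$. Start with $h_0=\tau_0=1$.

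**The block $A_j$.** The function
$$F_j(z)=w\,e^{-\|z\|^2/2}\prod_{1\le i<j}(1-c/h_i)$$
is a polynomial times $k_0$, so it lies in the RKHS. Fix $h=h_j>0$ with
$$h\le h_{j-1}/2,\qquad h\le1/(36\|F_j\|),\qquad3h\le\tau_{j-1}^{3j}.$$
Let $\nu$ be a large integer. During the construction of this block, asymptotic notation refers to $\nu\to\infty$ with $h$ and the earlier blocks fixed. Put
$$K=(2\nu)^3,\qquad y=h^2/2,\qquad\xi=2\nu e^{-h^2}y^\nu/\nu!,\qquad\eta=\xi^{3/2}/(h\sqrt K).$$
For $t\in\mathbb Z_{2\nu}^3$, let $\chi_t=(-1)^{t_1+t_2+t_3}$ and
$$a_t=h\,(e^{\mathrm i\pi t_1/\nu},e^{\mathrm i\pi t_2/\nu},e^{\mathrm i\pi t_3/\nu}),\qquad p_t=(a_t,h,\eta\chi_t).$$
The block $A_j$ consists of these $K$ points. For large $\nu$ we have $\eta\le h$, so $\|p_t\|\le3h$. Compute $G$ and $\omega$ for $P=P_j$, and choose the signs on $A_j$ so that $s_p\omega_p\ge0$.

**The inverse Gram matrix.** Expand $e^{h^2\cos\phi}=\sum_{l\in\mathbb Z}\iota_le^{\mathrm il\phi}$. The coefficients satisfy
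$$\iota_l=\sum_{r\ge0}\frac{y^{2r+|l|}}{r!\,(r+|l|)!},\qquad\frac{y^{|l|}}{|l|!}\le\iota_l\le e^{y^2}\frac{y^{|l|}}{|l|!}.$$
The Gram matrix of $2\nu$ equally spaced points on one circle of radius $h$ is circulant. Its eigenvalues are
$$\xi_l=2\nu e^{-h^2}\sum_{l'\equiv l\ (\mathrm{mod}\ 2\nu)}\iota_{l'},\qquad-\nu<l\le\nu,$$
and $\xi_\nu$ belongs to the alternating vector. Since $y\le1/2$,
$$\xi_l\ge2^{\nu-|l|}\xi,\qquad\sum_l1/\xi_l\le3/\xi,\qquad\xi_\nu\le2e^{y^2+y}\xi\le5\xi.$$
The Gram matrix $G^a$ of the points $a_t$ is the third Kronecker power of this circulant. Hence
$$((G^a)^{-1})_{tt}\le27/(K\xi^3),\qquad\chi^\top G^a\chi\le125K\xi^3.\tag{15}$$

The Gram matrix of $A_j$ equals $(1-\vartheta)G^a+\vartheta\,\mathrm{diag}(\chi)G^a\mathrm{diag}(\chi)$, where $\vartheta=(1-e^{-2\eta^2})/2$. It therefore dominates $G^a/2$.

The Gram matrix of the distinct numbers $0,h_1,\dots,h_j$ has a least eigenvalue $\kappa_j>0$ that does not depend on $\nu$. The kernel is the product of its $c$-factor and the remaining factors. By the Schur product theorem, $G$ dominates $\kappa_j$ times its block-diagonal part, with blocks $\{0\},A_1,\dots,A_j$.

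As $K\xi^3\to0$, all diagonal entries of $G^{-1}$ are therefore $O(1/(K\xi^3))$. By positive definiteness, so are all entries. Every row thus has $\ell_1$-norm $O(\xi^{-3})$. Condition (C3) holds with $\tau_j=c_*\xi^{3/2}$, for some $c_*>0$ independent of $\nu$.

**The size of $\Lambda$.** Let $p_t^0=(a_t,h,0)$. Then
$$\frac1{K\eta}\sum_t\chi_tk_{p_t}=\frac1{K\eta}\sum_t\chi_tk_{p_t^0}+\frac1K\sum_t\frac{k_{p_t}-k_{p_t^0}}{\eta\chi_t}.$$
By (15), the first term on the right has norm at most $\sqrt{125}\,h$. The second is an average of derivatives $\partial_wk_z$ at points with $\|z\|\le3h$. Second derivatives of $z\mapsto k_z$ in unit directions have norm at most $\sqrt3$. So this average is within $3\sqrt3\,h$ of $\ell$.

It follows that $\|\ell-\sum_p\omega_pk_p\|\le18h$. Pairing with $F_j$ gives
$$\sum_{p\in P_j}\omega_pF_j(p)\ge\partial_wF_j(0)-18h\|F_j\|\ge1/2.$$
The function $F_j$ vanishes on $P_j\setminus A_j$ and is bounded by $\eta$ on $A_j$. Hence
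$$\Lambda_j=\tau_j\sum_{p\in A_j}|\omega_p|\ge\frac{\tau_j}{2\eta}=\frac{c_*h\sqrt K}2.$$

This lower bound has order $\nu^{3/2}$, whereas $\log(1/\tau_j)=O(\nu\log\nu)$. We can therefore fix $\nu$ so large that
$$\tau_j\le e^{-j},\qquad\Lambda_j\ge j^2\log(1/\tau_j),\qquad j|P_j\setminus A_j|\le\Lambda_j^2,\qquad j|P_j|\le\Lambda_j^4.\tag{16}$$
This completes the construction.

**Applying Proposition 5.** The reachable set is a compact subset of $\{0\}\times\mathbb R^{10}$. On such a set, the RBF information gain of $M$ points is $O(\log^{11}M)$ (Srinivas et al., 2012, Theorem 5). For both measurement schedules, this gives the stated bounds on $\Gamma_N$ and on $\mathcal I_N\le3\Gamma_N$.

Now let $j\to\infty$, with $P=P_j$, $A=A_j$, $\tau=\tau_j$ and
$$N_j=\lceil\tau_j^{-j}\rceil\ \text{ if }m_n\equiv m,\qquad N_j=\lfloor\tau_j^{-3/2}\rfloor\ \text{ if }m_n=n.$$
For large $j$, both cases have $\tau^{-2}\le M\le\tau^{-j-1}$ and $m_n\le\tau^{-3/2}$. By (16), $\log M\le2\log^2(1/\tau)$, so (C1) holds. Later blocks have norm at most $3h_{j+1}\le\tau^{3j+3}\le M^{-3}$, which is (C2). We proved (C3) above, and (16) gives (C4).

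By Proposition 5 and Markov's inequality, with probability tending to one,
$$Z\le j\Gamma_{N_j}/\tau^2\le\tau^{-2-o(1)}\qquad\text{and}\qquad U_{N_j}\ge\tau/150.\tag{17}$$
By Fatou's lemma, (17) almost surely holds for infinitely many $j$. Consider these $j$.

- If $m_n\equiv m$, there are at most $Z=o(N_j)$ probe episodes, and $U_{N_j}\ge N_j^{-1/j}/150$.
- If $m_n=n$, any $t$ episodes contain at least $t^2/2$ measurements. So there are at most $\sqrt{2Z}\le\tau^{-1-o(1)}=o(N_j)$ probe episodes.

Every other episode has regret $1$, and the theorem follows. ∎

### B.5 Proof of Theorem 3

Let $K$ be the smallest even integer with $K\ge(5C_0\varepsilon^{-1}\log N)^2$. For an absolute constant $C_2\ge1$ chosen below, put
$$h^2=C_2K/N,\qquad\tau=\varepsilon h/2,\qquad\chi_i=(-1)^i.$$
Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$. The set $A$ consists of the points
$$p_i=(he_i,\ 1/2,\ h\chi_i/\sqrt K)\in\mathbb R^{K+2},$$
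with signs $s_{p_i}=\chi_i$. Put $Q=P=A\cup\{0\}$, so that (C2) is vacuous. Asymptotic notation now refers to $N\to\infty$.

**Conditions (C3) and (C4).** Let $t=k(0,p_i)$, which tends to $e^{-1/8}$. Put $\vartheta=(1-e^{-2h^2/K})/2$. The Schur complement of the entry $G_{00}=1$ is
$$S=\alpha\,\mathrm{Id}+\alpha'\mathbf 1\mathbf 1^\top+\alpha''\chi\chi^\top,$$
where
$$\alpha=1-e^{-h^2},\qquad\alpha'=e^{-h^2}(1-\vartheta)-t^2\to1-e^{-1/4},\qquad\alpha''=e^{-h^2}\vartheta.$$

Since $\mathbf 1\perp\chi$, the matrix $\alpha S^{-1}$ is the identity minus multiples of $\mathbf 1\mathbf 1^\top/K$ and $\chi\chi^\top/K$, with coefficients in $[0,1]$. The rows of $S^{-1}$ thus have $\ell_1$-norm at most $3/\alpha$. The remaining entries of $G^{-1}$ are
$$(G^{-1})_{0i}=-\frac{t}{\alpha+\alpha'K},\qquad(G^{-1})_{00}=1+\frac{t^2K}{\alpha+\alpha'K}.$$
So every row of $G^{-1}$ has $\ell_1$-norm at most $(3+o(1))/h^2\le\varepsilon^2/\tau^2$. This is (C3).

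The vector $(\ell(p))_{p\in P}$ equals $(th/\sqrt K)(0,\chi)$. It is an eigenvector of $G$ with eigenvalue $\alpha+\alpha''K\le2h^2$. Hence $\omega_{p_i}$ has sign $\chi_i$, and
$$\Lambda\ge\varepsilon t\sqrt K/4\ge\varepsilon\sqrt K/5\ge C_0\log N.$$
Since $M=N$, $|P\setminus A|=1$ and $|P|=K+1$, this gives (C4).

**Information gain.** For any $N$ reachable points, the operator $\sum_nk_{z_n}\otimes k_{z_n}$ has rank at most $K+2$ and eigenvalues at most $N$. Each $k_{z_n}$ has squared distance at most $2h^2$ from the span of $k_0$, $k_{z_\circ}$ and $k_{(0,1/2,0)}$. So the eigenvalues other than the three largest sum to at most $2Nh^2=2C_2K$. By concavity of the logarithm,
$$2\Gamma_N\le3\log(1+N)+K\log(1+2C_2).$$
For large $N$, this gives $\Gamma_N\le K\log(1+2C_2)=O(\log^2N)$. The same order of bound holds for $\mathcal I_N\le3\Gamma_N$ and for the input dimension $K+4$. Since $\tau^2=\varepsilon^2C_2K/(4N)$, condition (C1) holds as well.

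**Regret.** Proposition 5 gives
$$\mathbb E[Z\mathbf 1_{\mathcal E}]\le\frac{28800L^2}{\varepsilon^2}\cdot\frac{\log(1+2C_2)}{C_2}\,N.$$
Choose $C_2$ so that the right side is at most $N/200$. Then $\mathbb P(Z>N/10)\le0.05+o(1)$. The $o(1)$ term is uniform over weight rules, because Proposition 5 allows an arbitrary sequence of them. Since $R_N=N-Z$, the theorem follows. ∎
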